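# Robust Solutions of Uncertain Quadratically Constrained Quadratic Problems: a Short Proof of a Corrected Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Barro, Sanogo, Zongo and Traoré stated a characterization of the robust solutions of a quadratic problem with one quadratic constraint, where the cost and the constraint are both subject to interval uncertainty. We prove a corrected form of it by a single separation, assuming strict feasibility and convexity of a joint range. The same argument treats homogeneous and non-homogeneous problems and gives strong robust duality. Two corrections are made. For sufficiency, the selected scenario must be a worst case for the cost; with this addition, the homogeneous theorem holds under its original hypotheses. For non-homogeneous problems with independent parameters, we impose convexity on all corners of the uncertainty set instead of the diagonal ones. Examples in one and two variables show that the statements are false without these corrections.

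## 1. Introduction

The coefficients of an optimization problem often come from measurements or forecasts and are known only within bounds. Robust Optimization (RO) asks for a decision that is feasible for all admissible data and has the smallest worst-case cost. This approach goes back to A. L. Soyster [13] and is developed in the book of A. Ben-Tal, L. El Ghaoui and A. Nemirovski [4].

For non-convex quadratic problems, global optimality conditions rest on the convexity of joint ranges, studied by L. L. Dines [6] and B. T. Polyak [12]. V. Jeyakumar and G. Li [10] applied this idea to a constraint with interval uncertainty; see also M. Barro, A. Ouedraogo and S. Traoré [1]. M. Barro, S. Sanogo, M. Zongo and S. Traoré [2] allowed the cost to be uncertain as well. Their main result has a homogeneous version (Theorem 3) and a non-homogeneous version (also labelled Theorem 3, but cited there and here as Theorem 4). F. Flores-Bazán, Y. García and A. Pérez [7] found a gap in the non-homogeneous theorem of [10]. They repaired it by using all corners of the uncertainty set, and left open whether the original statement is false. Two-sided constraints are treated in [7,8].

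Our purpose is to give a short proof of the characterization of [2]. It cannot be proved exactly as printed, because both versions are false. Under strict feasibility, we obtain the following.

- In the homogeneous case, under the convexity hypothesis of [2], necessity holds with one more conclusion: the scenario is a worst case for the cost. The enlarged conditions are also sufficient (Theorem 3). The printed ones are not (Example 1).
- In the non-homogeneous case, the same equivalence holds when the joint range of all corner forms is convex. The hypothesis of [2] is enough when the cost and the constraint each depend on a single uncertain parameter (Theorem 4). It is not enough in general (Examples 2 and 3). Example 2 also settles the question of [7].

The proofs in [2] and [7] first take maxima over the uncertain parameters and separate a set built from these maxima. They then need a second convex set and a second separation to remove the maxima. In [2], the non-homogeneous problem further requires an argument at infinity and four cases. We keep one coordinate for each corner and separate once. The entries of the normal vector, used as weights on the corners, give the scenario and the multiplier together. The second convex set, the second separation and the case analysis all disappear.

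The tools are classical. Separating a joint range from an orthant is the argument of V. A. Yakubovich [14] and A. L. Fradkov [9] for the S-procedure, and homogenization is standard; see [11]. The benefit of adding the nonnegative orthant to the range is explained by M. De Lara and J.-B. Hiriart-Urruty [5]. Our contribution is to apply this argument directly to the corners of the robust problem, together with the corrections and counterexamples.

Section 2 describes the model. Section 3 contains the separation argument and Section 4 the characterization. Section 5 deals with duality, Section 6 gives the counterexamples, and Section 7 concludes.

## 2. The Uncertain Quadratic Optimization Model

We write $\mathbb S_n(\mathbb R)$ for the real symmetric $n\times n$ matrices, and $A\succcurlyeq0$ when $A$ is positive semi-definite. Let
$$\mathcal U_1=[u_1,u_2],\quad \mathcal U_2=[v_1,v_2],\quad \mathcal U_3=[\omega_1,\omega_2],\quad \mathcal U_4=[\varsigma_1,\varsigma_2]$$
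be compact intervals, possibly reduced to points. The matrices $A_u,B_v\in\mathbb S_n(\mathbb R)$ and the vectors $a_\omega,b_\varsigma\in\mathbb R^n$ are affine functions of their subscripts, and $\beta\in\mathbb R$. For $p=(u,\omega)$ and $q=(v,\varsigma)$, put
$$f_p(x)=\tfrac12x^TA_ux+a_\omega^Tx,\qquad g_q(x)=\tfrac12x^TB_vx+b_\varsigma^Tx+\beta .$$

The scenarios range over polytopes
$$P=\operatorname{conv}\{p_1,\dots,p_k\}\subset\mathcal U_1\times\mathcal U_3,\qquad Q=\operatorname{conv}\{q_1,\dots,q_l\}\subset\mathcal U_2\times\mathcal U_4 .$$
The model of [2], which we call the *box model*, is the case where $P$ and $Q$ are the whole rectangles and the $p_i$, $q_j$ are their corners. Since $f_p$ and $g_q$ are affine in $p$ and $q$, the worst-case cost and constraint are
$$F(x):=\max_{p\in P}f_p(x)=\max_i f_{p_i}(x),\qquad G(x):=\max_{q\in Q}g_q(x)=\max_j g_{q_j}(x). \tag{1}$$
A point $x$ is *robust feasible* if $G(x)\le0$. It is a *robust optimal solution* if it solves
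$$\min_{x\in\mathbb R^n}F(x)\quad\text{s.t.}\quad G(x)\le0. \tag{RP}$$

Given $\alpha\in\mathbb R$, let $m=k+l$ and define $h:\mathbb R^n\to\mathbb R^m$ by
$$h=(f_{p_1}-\alpha,\dots,f_{p_k}-\alpha,\ g_{q_1},\dots,g_{q_l}).$$
Multiplying the linear terms of $h$ by $t$ and its constant terms by $t^2$ gives a vector $H(x,t)$ of quadratic forms on $\mathbb R^{n+1}$, with
$$H(x,t)=t^2h(x/t)\qquad(t\neq0). \tag{2}$$
Its joint range is $K_\alpha=H(\mathbb R^{n+1})$. We use two hypotheses.

**(H₁)** There is $x_0\in\mathbb R^n$ with $G(x_0)<0$.

**(H₂)** The set $K_\alpha+\mathbb R^m_+$ is convex.

In particular, (H₂) holds whenever $K_\alpha$ is convex.

## 3. Joint Ranges and the Robust S-procedure

The only external result used in Sections 3–5 is the separation theorem: if $C,N\subset\mathbb R^m$ are nonempty, convex and disjoint, then some $\mu\ne0$ satisfies $\mu^Ty\ge\mu^Tz$ for all $y\in C$ and $z\in N$.

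**Theorem 1 (Robust alternative).** *Let $\alpha\in\mathbb R$ and assume (H₂). Exactly one of the following statements holds.*

*(i) There is $x\in\mathbb R^n$ with $F(x)<\alpha$ and $G(x)<0$.*

*(ii) There are $(\lambda_1,\lambda_2)\in\mathbb R^2_+\setminus\{(0,0)\}$, $\bar p\in P$ and $\bar q\in Q$ such that $\lambda_1(f_{\bar p}-\alpha)+\lambda_2g_{\bar q}\ge0$ on $\mathbb R^n$.*

**Proof.** [(i) ⟹ ¬(ii)]. Every function of the form in (ii) is negative at a point satisfying (i).

[¬(i) ⟹ (ii)]. Let $N=-\operatorname{int}\mathbb R^m_+$. By (1), $h$ takes no value in $N$. By (2), $H(x,t)\notin N$ for $t\ne0$. This extends to $t=0$ by continuity, since $N$ is open. Hence the convex set $C=K_\alpha+\mathbb R^m_+$ is disjoint from $N$.

Separate $C$ from $N$ by $\mu\neq0$. Letting $z\to0$ in $N$ gives $\mu^Ty\ge0$ on $C$. Since $C$ contains $\mathbb R^m_+$ and every $h(x)$, we obtain $\mu\in\mathbb R^m_+$ and $\mu^Th\ge0$ on $\mathbb R^n$. Set
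$$\lambda_1=\sum_{i=1}^k\mu_i,\quad \lambda_2=\sum_{j=1}^l\mu_{k+j},\quad \bar p=\sum_{i=1}^k\frac{\mu_i}{\lambda_1}\,p_i,\quad \bar q=\sum_{j=1}^l\frac{\mu_{k+j}}{\lambda_2}\,q_j,$$
choosing $\bar p\in P$ arbitrarily if $\lambda_1=0$, and $\bar q\in Q$ arbitrarily if $\lambda_2=0$. The data are affine in $p$ and $q$, so $\lambda_1(f_{\bar p}-\alpha)+\lambda_2g_{\bar q}=\mu^Th\ge0$. ∎

**Corollary 1 (Robust S-lemma).** *Let $\alpha\in\mathbb R$ and assume (H₁) and (H₂). The following statements are equivalent.*

*(i) $F(x)\ge\alpha$ for every robust feasible $x$.*

*(ii) There are $\lambda\ge0$, $\bar p\in P$ and $\bar q\in Q$ such that $f_{\bar p}+\lambda g_{\bar q}\ge\alpha$ on $\mathbb R^n$.*

**Proof.** [(ii) ⟹ (i)]. At every robust feasible point, $F\ge f_{\bar p}+\lambda g_{\bar q}$. Neither hypothesis is used here.

[(i) ⟹ (ii)]. The first alternative of Theorem 1 fails, so the second holds. Evaluating it at $x_0$ excludes $\lambda_1=0$. Take $\lambda=\lambda_2/\lambda_1$. ∎

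## 4. Characterization of Robust Solutions under Data Uncertainty

**Theorem 2 (Characterization of robust solutions).** *Let $\bar x$ be robust feasible. Assume (H₁), and (H₂) for $\alpha=F(\bar x)$. The following statements are equivalent.*

*(i) $\bar x$ is a robust optimal solution.*

*(ii) There are $\lambda\ge0$, $\bar p=(\bar u,\bar\omega)\in P$ and $\bar q=(\bar v,\bar\varsigma)\in Q$ such that*
$$
\begin{aligned}
&(A_{\bar u}+\lambda B_{\bar v})\bar x+a_{\bar\omega}+\lambda b_{\bar\varsigma}=0 &&\text{(first-order condition)}, &&\text{(3a)}\\
&\lambda\, g_{\bar q}(\bar x)=0 &&\text{(complementary slackness)}, &&\text{(3b)}\\
&A_{\bar u}+\lambda B_{\bar v}\succcurlyeq0 &&\text{(second-order condition)}, &&\text{(3c)}\\
&f_{\bar p}(\bar x)=F(\bar x) &&\text{(worst-case condition)}. &&\text{(3d)}
\end{aligned}
$$

*The implication (ii) ⟹ (i) needs neither (H₁) nor (H₂).*

**Proof.** For any $\lambda\ge0$, $\bar p\in P$ and $\bar q\in Q$, put $L=f_{\bar p}+\lambda g_{\bar q}$. Since $L$ is quadratic, (3a) and (3c) hold exactly when $\bar x$ minimizes $L$ on $\mathbb R^n$. Since $f_{\bar p}(\bar x)\le\alpha$ and $\lambda g_{\bar q}(\bar x)\le0$, we have $L(\bar x)\le\alpha$, with equality exactly when (3b) and (3d) hold. The four conditions together are therefore equivalent to $L\ge\alpha$ on $\mathbb R^n$. Apply Corollary 1. ∎

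This completes the argument. The next two subsections translate (H₂) into the settings of [2].

### 4.1 Homogeneous Case

Let $a_\omega=b_\varsigma=0$. The scenarios reduce to $u\in P=\mathcal U_1$ and $v\in Q=\mathcal U_2$, and the corners are the endpoints of these intervals. Put
$$\Omega=\{(x^TA_{u_1}x,\ x^TA_{u_2}x,\ x^TB_{v_1}x,\ x^TB_{v_2}x)\mid x\in\mathbb R^n\}.$$

**Theorem 3.** *Assume (H₁) and that $\Omega$ is convex. A robust feasible point $\bar x$ is robust optimal if and only if there are $\lambda\ge0$ and $(\bar u,\bar v)\in\mathcal U_1\times\mathcal U_2$ with*
$$(A_{\bar u}+\lambda B_{\bar v})\bar x=0,\qquad \lambda\big(\tfrac12\bar x^TB_{\bar v}\bar x+\beta\big)=0,\qquad A_{\bar u}+\lambda B_{\bar v}\succcurlyeq0,$$
$$\bar x^TA_{\bar u}\bar x=\max_{u\in\mathcal U_1}\bar x^TA_u\bar x .$$

**Proof.** For every $\alpha$, the set
$$K_\alpha=\tfrac12\Omega+\mathbb R_+(-\alpha,-\alpha,\beta,\beta) \tag{4}$$
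is a sum of convex sets. Thus (H₂) holds and Theorem 2 applies. ∎

**Remark 1.** By (4), Theorem 1 also gives the alternative in [2, Theorem 2], in the form used in its proof, for all $\alpha$ and $\beta$ and under its sole hypothesis that $\Omega$ is convex.

**Remark 2.** Condition (3d) is absent from [2]. It is automatic when the cost is certain. We have also repaired some evident slips. The homogeneous statement in [2] leaves the feasibility of $\bar x$ implicit and omits the factor $\lambda$ in (3b). Strict feasibility is printed there without the factor $\frac12$. In the box model that version implies (H₁): keep $x_0$ if $\max_vx_0^TB_vx_0\ge0$, and replace it by a large multiple otherwise.

### 4.2 Non-homogeneous Case

For a robust feasible $\bar x$, let $\alpha=F(\bar x)$. Let $\Xi_{\bar x}\subset\mathbb R^4$ be the joint range of the homogenizations of
$$f_{(u_1,\omega_1)}-\alpha,\qquad f_{(u_2,\omega_2)}-\alpha,\qquad g_{(v_1,\varsigma_1)},\qquad g_{(v_2,\varsigma_2)} .$$
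As in [2], the problem is called *DPJ-convex* at $\bar x$ if $\Xi_{\bar x}$ is convex. This condition involves only two opposite corners of each rectangle.

**Theorem 4.** *Let $\bar x$ be robust feasible, let $\alpha=F(\bar x)$, and assume (H₁). Suppose that one of the following holds.*

*(a) The model is the box model, and the joint range $K_\alpha$ of the eight corner forms is convex.*

*(b) The model is the box model and is DPJ-convex at $\bar x$. Moreover, at least one of $A_u,a_\omega$ is constant on its interval, and so is at least one of $B_v,b_\varsigma$.*

*(c) The parameters are coupled, so that $P=[(u_1,\omega_1),(u_2,\omega_2)]$ and $Q=[(v_1,\varsigma_1),(v_2,\varsigma_2)]$ are the diagonals, and the problem is DPJ-convex at $\bar x$.*

*Then $\bar x$ is robust optimal if and only if (3a)–(3d) hold for some $\lambda\ge0$, $\bar p\in P$ and $\bar q\in Q$.*

**Proof.** In case (c), $K_\alpha=\Xi_{\bar x}$. In case (b), each corner function equals a diagonal one, so $K_\alpha$ is obtained from $\Xi_{\bar x}$ by repeating coordinates. Thus $K_\alpha$ is convex in all three cases, and Theorem 2 applies. ∎

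**Remark 3.** For a certain cost, case (a) is contained in [7, Theorem 6]. That result uses a convexity assumption on partial maxima which is implied by ours, and we do not recover this refinement.

Case (a) includes non-convex problems in which all four parameters are uncertain. For instance, let $n\ge5$ and let all $A_u,B_v$ be multiples of the identity, of either sign (compare [3] and [7, Corollary 2]). The vectors $a_\omega,b_\varsigma$ lie in a proper subspace $V$, with orthogonal projection $\Pi$. Then $H$ is a linear function of $(\|x\|^2,t\Pi x,t^2)$, whose range is the convex cone $\{(r,w,s)\in\mathbb R_+\times V\times\mathbb R_+\mid\|w\|^2\le rs\}$.

## 5. Optimistic Dual and Strong Robust Duality

The optimistic dual of (RP) is
$$\max_{p\in P,\ q\in Q,\ \lambda\ge0}\ \ \inf_{x\in\mathbb R^n}\ \big(f_p(x)+\lambda g_q(x)\big). \tag{OD}$$

**Corollary 2.** *Suppose that the optimal value $\alpha$ of (RP) is finite. Assume (H₁), and (H₂) for this $\alpha$. Then (OD) has an optimal solution, and its value is $\alpha$.*

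**Proof.** Since $f_p+\lambda g_q\le F$ on the robust feasible set, no dual value exceeds $\alpha$. Corollary 1 provides one that is at least $\alpha$. ∎

## 6. Examples

In each example, $x_0=0$ is strictly feasible. Examples 2 and 3 are box models. As in [7, Example 7], we verify their DPJ-convexity with the following result.

**Proposition 1 (Polyak [12, Theorem 2.1]).** *Three quadratic forms on $\mathbb R^d$, $d\ge3$, have a convex joint range if some real linear combination of them is positive definite.*

**Example 1 (Condition (3d) cannot be omitted).** Let $n=1$ and
$$f_u(x)=\tfrac12ux^2\quad(u\in[0,1]),\qquad g(x)=x^2-1 .$$
The set $\Omega$ is a ray, so it is convex, and $\Xi_{\bar x}$ is convex by (4). The feasible point $\bar x=1$ satisfies (3a)–(3c) with $\bar u=0$ and $\lambda=0$. But $F(x)=x^2/2$, so $0$ is the only robust optimal solution. Hence sufficiency fails in both Theorems 3 and 4 of [2].

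**Example 2 (DPJ-convexity does not give necessity).** Let $n=2$ and
$$f(x)=-x_1^2,\qquad g_{(v,\varsigma)}(x)=v\|x\|^2+\varsigma x_1-2\quad(v\in[0,1],\ \varsigma\in[-1,1]).$$
Here $G(x)=\|x\|^2+|x_1|-2$, so robust feasibility forces $|x_1|\le1$. Thus $\bar x=(1,0)$ is robust optimal, with $\alpha=-1$. The distinct forms defining $\Xi_{\bar x}$ are
$$t^2-x_1^2,\qquad -x_1t-2t^2,\qquad x_1^2+x_2^2+x_1t-2t^2 .$$
Their combination with coefficients $(-4,-4,1)$ is $5x_1^2+5x_1t+2t^2+x_2^2$, which is positive definite. By Proposition 1, the problem is DPJ-convex at $\bar x$.

Suppose that (3a)–(3c) hold. Condition (3a) gives $\lambda(2\bar v+\bar\varsigma)=2$, so $\lambda>0$. Then (3b) gives $\bar v+\bar\varsigma=2$, whence $\bar v=\bar\varsigma=1$ and $\lambda=2/3$. The first diagonal entry of the matrix in (3c) is then $-2+4/3<0$, a contradiction.

Necessity therefore fails in [2, Theorem 4]. Since the cost is certain, the example also refutes [10, Theorem 5.1], as stated in [7, Section 4], and so answers the question left open there. The faulty step is the one identified in [7], namely the passage from the rectangle to its diagonal. Indeed, the point $(-3/2,0)$ satisfies both diagonal constraints strictly and has cost $-9/4<\alpha$.

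Strong duality fails too, contrary to [2, Corollary 2]. The function $f+\lambda g_{(v,\varsigma)}$ is bounded below only if $\lambda v\ge1$, and its value at $0$ is then $-2\lambda\le-2<\alpha$.

**Example 3 (The same obstruction in the cost).** Let $n=2$ and
$$f_{(u,\omega)}(x)=u\|x\|^2-3x_1^2+\omega x_1\quad(u\in[0,1],\ \omega\in[-1,1]),\qquad g(x)=x_1^2-1 .$$
On the feasible set, $F(x)+1=x_2^2+(1-|x_1|)(1+2|x_1|)\ge0$. Thus $\bar x=(1,0)$ is robust optimal, with $\alpha=-1$. The distinct forms defining $\Xi_{\bar x}$ are
$$-3x_1^2-x_1t+t^2,\qquad -2x_1^2+x_2^2+x_1t+t^2,\qquad x_1^2-t^2 .$$
Their combination with coefficients $(-4,1,-6)$ is the positive definite form $4x_1^2+5x_1t+3t^2+x_2^2$, so the problem is DPJ-convex at $\bar x$.

Condition (3d) forces $\bar u=\bar\omega=1$, and (3a) then gives $\lambda=3/2$. The first diagonal entry of the matrix in (3c) is $-1$, so (3a)–(3d) have no solution. Examples 2 and 3 show that neither of the two constancy requirements in Theorem 4(b) can be dropped.

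## 7. Conclusion

Under strict feasibility and convexity of the joint range of the corner forms, one separation characterizes robust solutions and yields strong duality. With the worst-case condition added, this proves the homogeneous theorem of [2] under its original hypotheses. The non-homogeneous theorem of [2] is false for independent parameters. Its corrected form holds under convexity for all corners, and under DPJ-convexity when the cost and the constraint each depend on one uncertain parameter.
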